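\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem*{rk}{Remark}
\newtheorem*{ex}{Example}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\gwce}{\operatorname{gwce}}

\title{Optimal Linear Observations for Worst-Case\\ Multi-fidelity Learning over Hyperellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A surrogate for an expensive computer code is often learned from this code together with a hierarchy of cheaper ones. This article determines what should be observed at each level and what worst-case accuracy results. The high-fidelity object and the successive biases are assumed to lie in centered hyperellipsoids, the quantity of interest is linear and Hilbert-valued, and any continuous linear functional may be observed. For two levels, the minimal error of deterministic methods, including adaptive and nonlinear ones, is exactly a min-max of singular values. It is attained by fixed observations and constrained regularization. For any number of levels, the same formula holds up to one more observation at each intermediate level, with no loss in the error. When prices at least halve from one level to the next, this gives the minimal deterministic cost of a prescribed accuracy to within less than one high-fidelity observation. It also gives the randomized cost up to absolute factors in cost and accuracy and a bounded number of such observations. The main tool is a graded S-procedure for arbitrarily many quadratic constraints.
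\end{abstract}

\section{Introduction}

Large simulations usually come in several versions. The most faithful one can be run only a few times, while versions with coarser meshes or simpler physics are cheap but biased. Multi-fidelity methods combine them into one surrogate \cite{KO,PWG}. Their user must decide how to divide a budget among the codes, what to observe from each code, and how to merge the data.

Foucart and Hengartner \cite{FH} placed the last decision within Optimal Recovery, where error guarantees are deterministic. The high-fidelity object $f_0$ and its lower-fidelity versions $f_1,\ldots,f_T$ are modeled by $f_0\in\cK_0$ and $f_{t-1}-f_t\in\cK_t$. For hyperellipsoidal model sets, prescribed observations, and $T=1$, they showed that a suitably tuned regularization is globally optimal. Their argument rests on \cite{FL} and on Polyak's S-procedure \cite{Pol}, which handles two quadratic constraints, and they point out that it does not extend to $T>1$. They do not treat the choice of the observations or the division of the budget.

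With one level, the best choice is classical. The minimal error from $m$ linear observations on a hyperellipsoid is the $(m+1)$st singular value of the quantity of interest \cite{Pin}. This cannot simply be applied to the compound object $[f_0;\ldots;f_T]$, for two reasons: its model set is an intersection of $T+1$ hyperellipsoids, and each observation can involve only one of its components. The present article overcomes both obstacles and obtains a multi-fidelity counterpart of the singular value formula. No commutation, compactness, or decay assumption is placed on the operators involved.

The closest results on multi-fidelity design known to us concern particular families of observations. Zaytsev and Burnaev \cite{ZB} find minimax interpolation errors and optimal sample ratios for two stationary Gaussian processes observed on nested grids. Stacking designs \cite{Sung} allocate runs by optimizing an upper bound for the error of multilevel kernel interpolation. The restriction that each observation sees one component also appears in distributed compression, where \cite{GDV,RV} optimize one sensor at a time for a mean squared error. Here the optimization runs over all linear observations and all recovery maps at once. The functionals that we construct are in general not point evaluations, but our lower bounds apply to point evaluations as well.

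\section{Preliminaries, Problem Statement, and Overview of Results}

Throughout, $T\ge1$, $F$ is a real normed space, and $P_0,\ldots,P_T,Q$ are bounded linear maps from $F$ into Hilbert spaces. Given $\eps_0,\ldots,\eps_T>0$, define quadratic forms of $f=[f_0;\ldots;f_T]\in F^{T+1}$ by
$$
q(f)=\|Qf_0\|^2,\qquad q_0(f)=\frac{\|P_0f_0\|^2}{\eps_0^2},\qquad q_t(f)=\frac{\|P_t(f_{t-1}-f_t)\|^2}{\eps_t^2},\quad t=1,\ldots,T.
$$
The model set is $\cK=\{f: q_t(f)\le1\text{ for } t=0,\ldots,T\}$. For weights $c\in\bR_+^{T+1}$, we write
$$
|c|=c_0+\cdots+c_T,\qquad q_c=c_0q_0+\cdots+c_Tq_T,\qquad A_c=q_c-q.
$$

An \emph{observation at level $t$} is a number $\la(f_t)$ with $\la\in F^*$. A \emph{method} makes finitely many observations and returns an approximation of $Qf_0$. The levels, the functionals, the decision to stop, and the output may all depend on the values already observed. Methods are deterministic unless stated otherwise. The global worst-case error, denoted by $\gwce$, is the supremum of the error over $f\in\cK$. For a vector $m=(m_0,\ldots,m_T)$ of nonnegative integers, let $M_t=m_0+\cdots+m_t$ and
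$$
E(m)=\inf\{\gwce\text{ of a method that makes at most }m_t\text{ observations at each level }t\}.
$$

A \emph{design} is a fixed list of observations $\La f=[\La_0f_0;\ldots;\La_Tf_T]$. Its null space is a product $\cN=\cN_0\times\cdots\times\cN_T$. For any product of subspaces of $F$, we set
$$
\cN^{[t]}=\cN_0\times\cdots\times\cN_t\times\{0\}\times\cdots\times\{0\},\qquad \rho(\cN)=\sup\{\|Qh_0\|:h\in\cK\cap\cN\},
$$
and we write $F^{[t]}$ for $\cN^{[t]}$ when all the factors equal $F$. The following two facts are known, see \cite{Bak} and \cite[Lemmas 2--4]{FL}. We include their short proofs.

\begin{lem}\label{LemBasic}
(i) Every method has $\gwce\ge\rho(\cN)$, where $\cN$ is the null space of the observations that it makes on $f=0$.

\noindent (ii) If $A_c\ge0$ on the null space of a design $\La$, then there is a linear recovery map $\Delta_c$ with $\gwce(\Delta_c)^2\le|c|$. It satisfies $\Delta_c(y)=Qf^c_0$ whenever $f^c$ solves the constrained regularization program
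$$
\underset{f\in F^{T+1}}{\rm minimize}\; q_c(f)\qquad\text{s.to}\quad\La f=y.
$$
\end{lem}

\begin{proof}
For $h\in\cK\cap\cN$, the inputs $h$ and $-h$ produce the same output as $0$. One of them incurs an error of at least $\|Qh_0\|$, which gives (i).

For (ii), write $q_c(f)=\|Jf\|^2$ with $J$ linear and Hilbert-valued. The rule $Jh\mapsto Qh_0$ defines a contraction on $J(\ker\La)$. Extend it by continuity to the closure and by zero on the orthogonal complement, and call the extension $U$. The linear map $f\mapsto Qf_0-UJf$ vanishes on $\ker\La$, so it equals $\Delta_c(\La f)$ for some linear $\Delta_c$. The squared error at $f\in\cK$ is $\|UJf\|^2\le q_c(f)\le|c|$. Finally, a minimizer satisfies $Jf^c\perp J(\ker\La)$, so that $UJf^c=0$.
\end{proof}

Our formula involves one seminorm on $F$ for each level. For $g\in F$, let
\begin{align*}
|g|_{c,t}^2&=\frac{c_0}{\eps_0^2}\|P_0g\|^2+\inf_{g_1+\cdots+g_{t+1}=g}\ \sum_{s=1}^{t+1}\frac{c_s}{\eps_s^2}\|P_sg_s\|^2,\qquad t=0,\ldots,T-1,\\
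|g|_{c,T}^2&=\frac{c_0}{\eps_0^2}\|P_0g\|^2.
\end{align*}
Equivalently, $|g|_{c,t}^2=\inf\{q_c(h):h\in F^{[t]},\,h_0=g\}$. Let $\sigma_k(c,t)\in[0,\infty]$ be the $k$th singular value of $Q$ relative to this seminorm. Precisely, it is the supremum of those $r\ge0$ for which $\|Qg\|>r|g|_{c,t}$ for all nonzero $g$ in some $k$-dimensional subspace of $F$, with $\sup\emptyset=0$. In finite dimensions, its square is a generalized eigenvalue. We define
\begin{equation}\label{DefW}
W(m)=\inf_{\tau\in\bR_+^{T+1},\,|\tau|=1}\ \max_{t=0,\ldots,T}\ \sigma_{M_t+1}(\tau,t).
\end{equation}

The main result (Theorem \ref{ThmWidth}) states that
$$
W(m+d)\le E(m)\le W(m),\qquad\text{where } d=(0,1,\ldots,1,0)\in\mathbb{Z}^{T+1},
$$
and that the upper bound is achieved by a fixed design and constrained regularization. For two levels, $d=0$ and $E(m)=W(m)$.

A companion result (Theorem \ref{ThmFixed}) concerns a prescribed design, for instance one made of point evaluations. After one well-chosen functional is added at each intermediate level, constrained regularization is at least as accurate as any recovery map was on the original data. The number $T-1$ of added observations cannot in general be replaced by $o(T)$ (Proposition \ref{PropSharp}).

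The last result (Theorem \ref{ThmCost}) attaches a price to each level. It determines the minimal deterministic cost of a given accuracy, up to the price of the $T-1$ added observations, and it bounds what randomization can gain.

The proofs work with the \emph{index} $\ind(A;V)$ of a quadratic form $A$ on a space $V$. This is the supremum of the dimensions of the subspaces of $V$ on which $A$ is negative definite, which we call negative subspaces. Passing to a subspace of codimension $k$ lowers the index by at most $k$. Let $n_t(c)$ be the number of singular values $\sigma_k(c,t)$ that exceed $1$.

\begin{lem}\label{LemIndex}
One has $n_t(c)=\ind(A_c;F^{[t]})$, so that $n_0(c)\le\cdots\le n_T(c)$. Moreover, with $\min\emptyset=\infty$,
\begin{equation}\label{WIndex}
W(m)^2=\min\{|c|: c\in\bR_+^{T+1},\ n_t(c)\le M_t\text{ for }t=0,\ldots,T\}.
\end{equation}
\end{lem}

\begin{proof}
By definition, $n_t(c)$ is the supremum of the dimensions of the subspaces of $F$ on which $|g|_{c,t}<\|Qg\|$ for $g\ne0$. The map $h\mapsto h_0$ sends any negative subspace of $A_c$ in $F^{[t]}$ injectively onto such a subspace.

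Conversely, with $J$ as above, $|g|_{c,t}$ is the norm of the component of $J[g;0;\ldots;0]$ orthogonal to $J(\{h\in F^{[t]}:h_0=0\})$. Given a finite basis $(g^i)$ of such a subspace, choose $h^i\in F^{[t]}$ with $h^i_0=g^i$ and with $Jh^i$ close to this component. If the approximation is good enough, the $h^i$ span a negative subspace of $A_c$. This proves the first assertion.

By homogeneity, $\sigma_{M_t+1}(\tau,t)\le r$ is equivalent to $n_t(r^2\tau)\le M_t$, which gives \eqref{WIndex} with an infimum. Negative definiteness on a finite-dimensional subspace is an open condition on $c$, so the feasible set is closed and a finite infimum is attained.
\end{proof}

\section{Optimal Observations for Prescribed Weights}

This section deals with the restriction that an observation involves only one level. In view of Lemma \ref{LemBasic}, we want $A_c$ to be nonnegative on the null space of the design. It turns out that the obvious dimension counts are the only obstruction.

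\begin{thm}\label{ThmDesign}
Let $c\in\bR_+^{T+1}$ and let $\cN=\cN_0\times\cdots\times\cN_T$ be a product of subspaces of $F$. The following are equivalent.
\begin{enumerate}[(a)]
\item There is a design $\La$ with at most $m_t$ observations at each level $t$ such that $A_c\ge0$ on $\cN\cap\ker\La$.
\item $\ind(A_c;\cN^{[t]})\le M_t$ for $t=0,\ldots,T$.
\end{enumerate}
\end{thm}

We first isolate the step that produces one observation. It is a standard type of argument for indefinite inner products.

\begin{lem}\label{LemCut}
Let $A$ be a bounded quadratic form of finite index $n$ on a normed space $V$, and let $X$ be a subspace with $\ind(A;X)<n$. There is a functional $\la\in V^*$ that vanishes on $X$ and satisfies $\ind(A;\ker\la)<n$.
\end{lem}

\begin{proof}
Let $L$ be a negative subspace of dimension $n$ and let $L'$ be its $A$-orthogonal complement. Then $V=L\oplus L'$ with bounded projections, and $A\ge0$ on $L'$. Let $H$ be the Hilbert sum of $(L,-A)$ and of the completion of $(L',A)$ modulo null vectors, and let $\iota:V\to H$ be the natural bounded map. Let $S$ equal $-I$ on $L$ and $I$ on the other summand, and put $[u,v]=\langle Su,v\rangle$. Then $A(x)=[\iota x,\iota x]$, and $[\cdot,\cdot]$ has index $n$ on $H$. On the closure $Y$ of $\iota(X)$, its index is less than $n$, as one sees by approximating a basis of a negative subspace.

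We claim that there is $v\ne0$ in $H$ with $[v,v]\le0$ and $[v,Y]=\{0\}$. The compression of $S$ to $Y$ is the identity plus a finite-rank operator. If it has a nontrivial kernel, take $v$ in this kernel. Otherwise it is invertible, and $H$ is the direct sum of $Y$ and its $[\cdot,\cdot]$-orthogonal complement. Indices add in such a sum, so the complement contains a negative vector $v$.

Set $\la(x)=[v,\iota x]$, which vanishes on $X$. Suppose that $\ker\la$ contains a negative subspace $L_1$ of dimension $n$. The $[\cdot,\cdot]$-orthogonal complement of $\iota(L_1)$ in $H$ is then nonnegative and contains $v$. Hence $[v,v]=0$, and by the Cauchy--Schwarz inequality $v$ is $[\cdot,\cdot]$-orthogonal to this complement as well as to $\iota(L_1)$. This gives $Sv=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmDesign}]
Observations at levels $s>t$ vanish on $\cN^{[t]}$, so (a) implies (b).

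Assume (b) and put $M_{-1}=0$. We choose the observations in the order $t=T,T-1,\ldots,0$. Let $V$ be the subspace of $\cN$ annihilated by the observations chosen so far, which is always a product of subspaces. We maintain the property that $\ind(A_c;V)\le M_t$ when level $t$ is reached. It holds for $t=T$ by (b).

At level $t$, consider $X=\{h\in V:h_t=0\}$. For $h\in X$, we have
$$
A_c(h)=A_c([h_0;\ldots;h_{t-1};0;\ldots;0])+\sum_{s>t}c_sq_s(h).
$$
The last sum is nonnegative. Thus truncation maps a negative subspace of $X$ injectively onto a negative subspace of $\cN^{[t-1]}$, where $\cN^{[-1]}=\{0\}$. It follows that $\ind(A_c;X)\le M_{t-1}$.

As long as $\ind(A_c;V)>M_{t-1}$, Lemma \ref{LemCut} supplies a functional that vanishes on $X$ and lowers the index. This functional depends only on $h_t$, and it extends to an observation at level $t$ by the Hahn--Banach theorem. After at most $m_t$ such steps, the index is at most $M_{t-1}$. After level $0$, it is zero.
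\end{proof}

\section{A Graded S-Procedure}

The other obstacle is the number of quadratic constraints. With more than two of them, an inequality $q\le R\max_sq_s$ need not yield weights with $|c|=R$ and $q_c-q\ge0$. We show that, for constraints arranged in a chain, the weights can be chosen so that the index is zero at the first stage and the bound on it grows by one at each later stage. In this section, $q,q_0,\ldots,q_T$ are general quadratic forms. Readers interested only in the applications need just the statement below.

\begin{thm}\label{ThmS}
Let $V_0\subseteq V_1\subseteq\cdots\subseteq V_{T-1}=V$ be real vector spaces. Let $q_0,\ldots,q_T$ be nonnegative quadratic forms on $V$ such that $q_s$ vanishes on $V_t$ whenever $s\ge t+2$. Let $q$ be a quadratic form on $V$ that takes a positive value on $V_0$. If $R>0$ and
$$
q(h)\le R\max_{s=0,\ldots,T}q_s(h)\qquad\text{for all }h\in V,
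$$
then there is $c\in\bR_+^{T+1}$ with $|c|=R$ such that
$$
\ind(q_c-q;V_t)\le t\qquad\text{for all }t=0,\ldots,T-1.
$$
\end{thm}

For $T=1$, this is the two-constraint S-procedure of Yuan \cite{Yuan} and Polyak \cite{Pol}. The study of quadratic inequalities through the index of their linear combinations is due to Agrachev, see \cite{AL}, and that theory bounds the index on the whole space. The point of Theorem \ref{ThmS} is that one choice of weights satisfies all the bounds along the flag.

The proof relies on a continuation lemma. Its general position step is of the kind used for Morse index estimates in critical point theory \cite{LS}.

\begin{lem}\label{LemLift}
Let $k\ge0$ and let $X\subseteq\bR^k$ be compact. Let $B(p,u)$, $(p,u)\in X\times[0,U]$, be a continuous family of real symmetric $N\times N$ matrices, each with at least $k+1$ negative eigenvalues. Suppose that $g:X\to\bR^N$ is continuous and that $\langle B(p,0)g(p),g(p)\rangle<0$ on $X$. Then there is a continuous $G:X\times[0,U]\to\bR^N$ with $G(\cdot,0)=g$ and $\langle B(p,u)G(p,u),G(p,u)\rangle<0$ everywhere.
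\end{lem}

\begin{proof}
We may take $U=1$. Call a continuous $v:X\to\bR^N$ \emph{admissible at time $u$} if $\langle B(p,u)v(p),v(p)\rangle<0$ for all $p$. By compactness, there is $\alpha>0$ such that each $B(p,u)$ has at least $k+1$ eigenvalues below $-3\alpha$. Partition $[0,1]$ into intervals $[u_i,u_{i+1}]$ on which $\|B(p,u)-B(p,u_i)\|\le\alpha$ for all $p$.

Let $v$ be admissible at time $u_i$ and write $B=B(p,u_i)$. We deform $v$, through maps admissible at time $u_i$, into a map satisfying $\langle(B+\alpha I)v,v\rangle<0$ on $X$. Such a map is admissible at all times in $[u_i,u_{i+1}]$. The deformation has two steps.

First, let $D(p)$ be the positive part of the matrix $-B-3\alpha I$. It is continuous in $p$ and has rank at least $k+1$. Cover $X$ by finitely many compact sets $X_j$, on each of which a fixed choice of $k+1$ rows of $D$ forms a surjective matrix $D_j$. The maps $v$ for which $D_jv$ has no zero on $X_j$ form an open subset of $C(X;\bR^N)$, and this subset is dense. To see this, approximate $D_jv$ on $X_j$ by a polynomial map $\pi:\bR^k\to\bR^{k+1}$. The image of $\pi$ has measure zero, so after a small translation it avoids the origin. It remains to add to $v$ a small Tietze extension of $D_j^\dagger(\pi-D_jv)$. Intersecting these dense open sets, we can move $v$ along a short segment of admissible maps so that $Dv$ has no zero on $X$. The component of $v(p)$ on the eigenvalues below $-3\alpha$ then has norm at least some $\beta>0$ independent of $p$.

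Second, consider $v_r=e^{-rB}v$ for $r\ge0$. Since $\frac{d}{dr}\langle Bv_r,v_r\rangle=-2\|Bv_r\|^2\le0$, these maps remain admissible. Expanding in eigenvectors gives
$$
\langle(B+\alpha I)v_r,v_r\rangle\le-2\alpha\beta^2e^{6\alpha r}+(\|B\|+\alpha)\|v\|^2e^{2\alpha r},
$$
which is negative on all of $X$ when $r$ is large.

Starting from $g$, we alternately deform the map at frozen time and advance time with the map frozen. This produces a continuous $\widetilde G$ on $X\times[0,1]$ and a continuous nondecreasing surjection $\theta:[0,1]\to[0,1]$ such that $\widetilde G(\cdot,0)=g$ and $\widetilde G(\cdot,r)$ is admissible at time $\theta(r)$. By compactness, this remains true when $\theta$ is replaced by the homeomorphism $\theta_\eta(r)=(1-\eta)\theta(r)+\eta r$ with $\eta>0$ small. We take $G(p,u)=\widetilde G(p,\theta_\eta^{-1}(u))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmS}]
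Let $\Sigma=\{c\in\bR_+^{T+1}:|c|=R\}$ and suppose that no $c\in\Sigma$ satisfies the conclusion. We construct a continuous map $g$ from $\Sigma$ into a finite-dimensional subspace of $V$ such that
\begin{equation}\label{Section}
q_c(g(c))<q(g(c))\qquad\text{for all }c\in\Sigma,
\end{equation}
and then we show that no such map exists.

\emph{Step 1: reduction to finitely many subspaces.}
For each $c\in\Sigma$, there is a $t$ and a $(t+1)$-dimensional subspace of $V_t$ on which $q_c-q$ is negative definite. This persists when all the weights are slightly increased. By compactness, there are finitely many triples $(t_j,L_j,b^j)$ with the following properties: $L_j\subseteq V_{t_j}$ has dimension $t_j+1$, the vector $b^j$ has positive entries, $q_{b^j}-q$ is negative definite on $L_j$, and every $c\in\Sigma$ is strictly smaller, entry by entry, than some $b^j$. Since $q$ takes a positive value on $V_0$, we can include a triple with $t_j=0$ and $b^j$ small. Intersecting each $V_t$ with the span of the $L_j$, we may assume that $V$ is finite-dimensional.

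For $c\in\bR_+^{T+1}$ and $\eta>0$, define
$$
\varphi_j(c)=\max_{s\le t_j+1}\frac{c_s}{b^j_s}+\eta\,c_{t_j+1},\qquad \psi_t(c)=\min_{j:\,t_j\le t}\varphi_j(c).
$$
These functions are Lipschitz and positively homogeneous, and $\psi_t$ depends only on $c_0,\ldots,c_{t+1}$. With $e_0=(1,0,\ldots,0)$, compactness lets us fix $\eta$ so small that
\begin{equation}\label{PsiSmall}
\psi_{T-1}(c+\eta e_0)\le1\qquad\text{for all }c\in\Sigma.
\end{equation}
The forms $q_s$ with $s>t_j+1$ vanish on $L_j$, so $q_c\le\varphi_j(c)q_{b^j}$ on $L_j$. Consequently,
\begin{equation}\label{NegLj}
q_c-\varphi_j(c)q\ \text{ is negative definite on }L_j\text{ whenever }c_0>0.
\end{equation}

\emph{Step 2: introducing the weights one at a time.}
We normalize $c_0=1$ and put $K=R/\eta$. We claim that, for $t=0,\ldots,T-1$, there is a continuous $g_t:[0,K]^{t+1}\to V_t$ such that the form
$$
B_t=q_0+c_1q_1+\cdots+c_{t+1}q_{t+1}-\psi_t(c)\,q
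$$
is negative at $g_t(c_1,\ldots,c_{t+1})$. For $t=0$, the form $B_0$ has index at least one on $V_0$ for every $c_1$, by \eqref{NegLj}. Lemma \ref{LemLift} with $k=0$ and time $c_1$ gives $g_0$.

Let $t\ge1$, and write $p=(c_1,\ldots,c_t)\in[0,K]^t$ and $x=c_{t+1}\ge0$. Since $q_{t+1}$ vanishes on $V_{t-1}$, the vector $g_{t-1}(p)$ is negative for $B_t(p,x)$ wherever $\psi_t(p,x)=\psi_{t-1}(p)$. If no $t_j$ equals $t$, this settles the step. Otherwise, let $\chi=\min_{j:\,t_j=t}\varphi_j$, so that $\psi_t=\min\{\psi_{t-1},\chi\}$. The function $\chi$ is Lipschitz and $\chi(p,x)-\eta x$ is nondecreasing in $x$. Hence the equation
$$
\chi(p,x)=\max\{\psi_{t-1}(p),\chi(p,0)\}
$$
has a unique solution $x(p)\ge0$, which is continuous in $p$. It vanishes outside the compact set
$$
X=\{p\in[0,K]^t:\chi(p,0)\le\psi_{t-1}(p)\}.
$$
The parameter space is thus covered by two closed regions.
\begin{itemize}
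\item Where $x\ge x(p)$, we have $\psi_t=\psi_{t-1}$, and we set $g_t(p,x)=g_{t-1}(p)$.
\item Where $p\in X$ and $x\le x(p)$, we have $\psi_t=\chi$, so $B_t$ has index at least $t+1$ on $V_t$ by \eqref{NegLj}. We apply Lemma \ref{LemLift} with $k=t$ to the family $B_t(p,\max\{x(p)-u,0\})$ on $X\times[0,U]$, where $U$ exceeds every $x(p)$, starting from $g_{t-1}$. With the resulting $G$, we set $g_t(p,x)=G(p,x(p)-x)$.
\end{itemize}
The two definitions agree where the regions meet, so the claim follows.

For $c\in\Sigma$, let $c'=c+\eta e_0$ and $g(c)=g_{T-1}(c_1/c'_0,\ldots,c_T/c'_0)$. By homogeneity,
$$
0\le q_c(g(c))\le q_{c'}(g(c))<\psi_{T-1}(c')\,q(g(c)).
$$
In particular $q(g(c))>0$, and \eqref{PsiSmall} yields \eqref{Section}.

\emph{Step 3: a fixed point.}
Let $a_s(c)=\max\{Rq_s(g(c))-q_c(g(c)),0\}$. By \eqref{Section} and the hypothesis on $q$, the vector $a(c)$ is never zero. Brouwer's theorem provides a fixed point $c$ of the map $c\mapsto Ra(c)/|a(c)|$ on $\Sigma$. At this point, $c_s>0$ implies $Rq_s(g(c))>q_c(g(c))$. Multiplying by $c_s/R$ and summing gives $q_c(g(c))>q_c(g(c))$, which is the desired contradiction.
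\end{proof}

\section{Globally Optimal Recovery with Any Number of Levels}

We now return to the multi-fidelity forms of Section 2 and combine the two previous sections. We begin with a prescribed design. For $T=1$, nothing is added and the result recovers the optimality of constrained regularization in \cite[Theorem 4]{FH}.

\begin{thm}\label{ThmFixed}
Consider a design whose null space $\cN$ satisfies $\rho(\cN)<\infty$. One can add one observation at each of the levels $1,\ldots,T-1$ and choose weights $c$ so that, for the enlarged design, the linear map $\Delta_c$ satisfies
$$
\gwce(\Delta_c)\le\rho(\cN).
$$
In particular, it is at least as accurate as every recovery map, linear or not, based on the original design.
\end{thm}

\begin{proof}
We show that there is $c\in\bR_+^{T+1}$ with
\begin{equation}\label{Key}
|c|=\rho(\cN)^2\qquad\text{and}\qquad\ind(A_c;\cN^{[t]})\le\min\{t,T-1\}=d_0+\cdots+d_t,\quad t=0,\ldots,T.
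\end{equation}
If $Q$ vanishes on $\cN_0$, take $c=0$. Otherwise $R=\rho(\cN)^2$ is positive, and $q\le R\max_sq_s$ on $\cN$ by homogeneity. Put $V_t=\cN^{[t]}$ for $t\le T-2$ and $V_{T-1}=\cN$. The form $q$ takes a positive value on $V_0$. For $s\ge t+2$, the form $q_s$ involves only $h_{s-1}$ and $h_s$, so it vanishes on $V_t$. Theorem \ref{ThmS} therefore gives \eqref{Key}.

Theorem \ref{ThmDesign} with $m=d$ now supplies the additional observations, and Lemma \ref{LemBasic} gives both conclusions.
\end{proof}

We can now prove the main result.

\begin{thm}\label{ThmWidth}
For the hyperellipsoidal model of Section 2, for every $T\ge1$ and every $m$,
$$
W(m_0,m_1+1,\ldots,m_{T-1}+1,m_T)\le E(m)\le W(m).
$$
If $W(m)<\infty$, there is a design with at most $m_t$ observations at each level $t$ and a linear map $\Delta_c$ with $\gwce(\Delta_c)\le W(m)$. For two levels, this pair is optimal among all deterministic methods, and
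$$
E(m_0,m_1)=\min_{\tau\in\bR_+^2,\,|\tau|=1}\max\big\{\sigma_{m_0+1}(\tau,0),\ \sigma_{m_0+m_1+1}(\tau,1)\big\}.
$$
\end{thm}

\begin{proof}
Suppose that $W(m)<\infty$ and let $c$ be a minimizer in \eqref{WIndex}. Theorem \ref{ThmDesign} with $\cN=F^{T+1}$ gives a design on whose null space $A_c\ge0$. By Lemma \ref{LemBasic}, $\gwce(\Delta_c)^2\le|c|=W(m)^2$.

For the lower bound, consider a method with finite error $e$ that makes at most $m_t$ observations at each level $t$. Let $\cN$ be the null space of its observations on $f=0$. Then $\rho(\cN)\le e$, and $\cN^{[t]}$ has codimension at most $M_t$ in $F^{[t]}$. The weights in \eqref{Key} thus satisfy
\begin{equation}\label{Lower}
|c|\le e^2\qquad\text{and}\qquad n_t(c)\le M_t+d_0+\cdots+d_t,\quad t=0,\ldots,T.
\end{equation}
By \eqref{WIndex}, $W(m+d)\le e$. When $T=1$, we have $d=0$ and the two bounds coincide.
\end{proof}

\begin{ex}
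Let $s_1\ge s_2\ge\cdots>0$, and let $F$ be the Hilbert space of sequences with $\|g\|_F^2=\sum_kg_k^2/s_k^2<\infty$. Suppose that $\|f_0\|_F\le1$, that $\|f_{t-1}-f_t\|_{\ell_2}\le\eps_t$, and that $f_0$ is to be recovered in $\ell_2$. All the seminorms are diagonal, and \eqref{WIndex} becomes the convex program
$$
\underset{c\ge0}{\rm minimize}\;|c|\qquad\text{s.to}\quad c_0\ge s_{M_T+1}^2\quad\text{and}\quad\frac{c_0}{s_{M_t+1}^2}+\Big(\sum_{r=1}^{t+1}\frac{\eps_r^2}{c_r}\Big)^{-1}\ge1,\quad t<T.
$$
For two levels, with $a=s_{m_0+1}$ and $b=s_{m_0+m_1+1}$, its value is
$$
E(m_0,m_1)^2=b^2+\min\{\eps_1,a\}^2\Big(1-\frac{b^2}{a^2}\Big).
$$
Thus, provided that $b<a$, low-fidelity data help exactly when their bias $\eps_1$ is below the error $a$ achievable with the high-fidelity data alone. Expressions of this kind are familiar from recovery with inaccurate data \cite{MM}.
\end{ex}

For many levels, the added observations cannot be dispensed with. The construction below exploits the classical fact that Euclidean spaces have large projection constants \cite{Gru}.

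\begin{prop}\label{PropSharp}
Let $k,\ell\ge1$ be integers and let $T=k\,5^\ell$. There is a model on $F=\bR^T$ with $E(0,\ldots,0,T)\le8\sqrt k$ and the following property. For every design with at most $k\ell/2$ observations in total at levels $0,\ldots,T-1$, and any number at level $T$, every linear recovery map has error at least $\sqrt{k\ell/(2\pi)}$.
\end{prop}

\begin{proof}
Let $n=k\ell$ and split $\bR^n$ into $k$ blocks of dimension $\ell$. In each block, choose $5^\ell$ unit vectors, with repetitions allowed, that form a $1/2$-net of its unit sphere. Let $\Phi$ be the $T\times n$ matrix whose rows $a_1,\ldots,a_T$ are these vectors. Then $\|x\|_2\le2\sqrt k\,\|\Phi x\|_\infty$ for all $x$. Take $Q=\Phi^\dagger$ and all $\eps_t=1$. Let $P_0$ be $T+1$ times the orthogonal projector onto $({\rm ran}\,\Phi)^\perp$. For $t\ge1$, let $P_t$ be diagonal, with entry $1$ in position $t$ and $T+1$ elsewhere.

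If $f\in\cK$ and $x=Qf_0$, then $\|f_T-\Phi x\|_\infty\le1+T/(T+1)\le2$. After observing all the coordinates of $f_T$, we return any $\widehat x$ with $\|f_T-\Phi\widehat x\|_\infty\le2$. The error is at most $8\sqrt k$.

The output of a linear map as in the statement has the form $Df_T+v$, where $D$ is linear and $v$ lies in a fixed subspace of dimension at most $n/2$. Let $\Pi$ be the orthogonal projector onto the complement of this subspace, and suppose that the error $e$ is finite. With $e_1,\ldots,e_T$ the canonical basis, the model set contains the inputs $f_t=\Phi x+\sum_{s\le t}z_se_s$ for all $x\in\bR^n$ and $z\in[-1,1]^T$. Hence $\|\Pi x-\Pi D(\Phi x+z)\|_2\le e$ for all of them.

This forces $\Pi D\Phi=\Pi$, so the vectors $u_t=\Pi De_t$ satisfy
$$
\frac n2\le{\rm tr}\,\Pi=\sum_t\langle u_t,a_t\rangle\le\sum_t\|u_t\|_2.
$$
It also gives $\sum_t|\langle u_t,\gamma\rangle|\le e\|\gamma\|_2$ for every $\gamma\in\bR^n$. Averaging over a standard Gaussian $\gamma$ yields $\sqrt{2/\pi}\;n/2\le e\sqrt n$, as claimed.
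\end{proof}

\begin{rk}
Three comments clarify the scope of these results.
\begin{enumerate}[a)]
\item With $\ell$ large and fixed, Proposition \ref{PropSharp} shows that the number of added observations in Theorems \ref{ThmFixed} and \ref{ThmWidth} must be proportional to $T$, even if they may be placed at any level. With $k=1$, it shows that linear maps can lose a factor of order $\sqrt{\log T}$ when none is added. We do not claim that $T-1$ is the exact minimal number.
\item For $T\ge2$, Theorem \ref{ThmFixed} compares $\Delta_c$ with recovery maps for the original design. It does not assert optimality for the enlarged design.
\item The formula \eqref{DefW} reduces the search over all designs and recovery maps to $T$ scalar parameters. The remaining minimization need not be convex, and no efficient algorithm for it is claimed when $T$ is large.
\end{enumerate}
\end{rk}

\section{Optimal Cost of Deterministic and Randomized Methods}

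This last section deals with the division of a budget. Suppose that an observation at level $t$ has price $\kappa_t$, where $\kappa_0\ge\cdots\ge\kappa_T>0$, and that the cost of a run is the total price of its observations. Put $\kappa_{T+1}=0$ and $w_t=\kappa_t-\kappa_{t+1}$, so that $\sum_t\kappa_tm_t=\sum_tw_tM_t$. For $\delta>0$, define
$$
C(\delta)=\min_{c\in\bR_+^{T+1},\,|c|\le\delta^2}\ \sum_{t=0}^Tw_t\,n_t(c).
$$
The sum is understood to be infinite when $n_T(c)=\infty$. It takes only finitely many values below any bound, so the minimum exists.

A randomized method may also use a random seed that is independent of the input. As usual, it is defined for all data and depends measurably on the seed and the data.

\begin{thm}\label{ThmCost}
(i) If $C(\delta)<\infty$ and $c$ is a minimizer, then a design with $m_0=n_0(c)$ and $m_t=n_t(c)-n_{t-1}(c)$, together with $\Delta_c$, achieves error at most $\delta$ at cost $C(\delta)$.

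\noindent (ii) Every deterministic method with error at most $\delta$ has worst-case cost at least
$$
C(\delta)-(\kappa_1+\cdots+\kappa_{T-1}).
$$
The gap with (i) is zero for two levels. It is less than $\kappa_0$ for every $T$ if $\kappa_t\le\kappa_{t-1}/2$ for all $t\ge1$.

\noindent (iii) If a randomized method has expected error at most $\delta$ and expected cost at most $B$ on every $f\in\cK$, then
$$
C(1250\,\delta)\le200B+10\sum_{t=0}^T\kappa_t\ln(t+2).
$$
The last term is at most $30\kappa_0$ if $\kappa_t\le\kappa_{t-1}/2$ for all $t\ge1$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{ThmCost}, Parts (i) and (ii)]
Part (i) follows from Theorem \ref{ThmDesign} and Lemma \ref{LemBasic}, since $M_t=n_t(c)$. For Part (ii), let $m_t$ be the number of observations made at level $t$ on $f=0$. The derivation of \eqref{Lower} used only this run, so $C(\delta)\le\sum_t\kappa_t(m_t+d_t)$.
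\end{proof}

For a single hyperellipsoid, the limited power of randomization is due to Novak \cite{Nov}. We follow the usual route through an average-case lower bound, and we use a standard fact about adaptive observations, see \cite[Chapter 6]{TWW}. Suppose that finitely many linear functionals of a standard Gaussian vector $\gamma$ are observed adaptively. Conditionally on the data, $\gamma$ is distributed as a constant plus a standard Gaussian vector on the common kernel of these functionals. The work lies in finding one Gaussian input that defeats every division of the budget and satisfies all $T+1$ constraints with high probability.

\begin{proof}[Proof of Theorem \ref{ThmCost}, Part (iii)]
Let $R=(1250\,\delta)^2$. We may assume that $C(\sqrt R)>0$, and we fix any finite $\Gamma$ with $0<\Gamma\le C(\sqrt R)$.

\emph{Step 1: a Gaussian vector that is expensive to learn.}
For each $c$ with $|c|=R$, choose finite-dimensional negative subspaces $L_{c,t}\subseteq F^{[t]}$ of $A_c$ such that $S_c=\sum_tw_t\dim L_{c,t}\ge\Gamma$. The form $q$ is positive definite on $L_{c,t}$. Let $\gamma_{c,t}$ be independent standard Gaussian vectors of the Euclidean spaces $(L_{c,t},q)$, and let $\xi_c=\sum_t\sqrt{w_t/S_c}\,\gamma_{c,t}$. Then $\bE q_c(\xi_c)<\bE q(\xi_c)=1$.

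The convex hull of the vectors $(\bE q_s(\xi_c))_{s=0}^T$ meets $(-\infty,1/R)^{T+1}$. Otherwise, separation would give some $c\ge0$ with $|c|=R$ whose inner product with each of these vectors is at least $1$, contradicting $\bE q_c(\xi_c)<1$. Hence there are finitely many $p_c>0$ summing to one such that $\xi=\sum_c\sqrt{p_c}\,\xi_c$ satisfies $\bE q_s(\xi)\le1/R$ for all $s$. Write $\xi=G\gamma$, where $G$ is linear and $\gamma$ is standard Gaussian in the external orthogonal sum of the spaces $L_{c,t}$ involved.

Say that a linear functional on $F^{T+1}$ can be \emph{charged to level $t$}, at price $\kappa_t$, if it vanishes on $F^{[t-1]}$, where $F^{[-1]}=\{0\}$. Observations at level $t$ have this property. Consider a family of functionals with total price at most $\Gamma/2$, of which $\mu_t$ are charged to levels $0,\ldots,t$. Let $\Pi$ be the orthogonal projector onto the common kernel of their compositions with $G$. This kernel contains a subspace of codimension at most $\mu_t$ of each $L_{c,t}$. Taking the trace of $q\circ G$ over these mutually orthogonal subspaces gives
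\begin{equation}\label{Residual}
\bE q(G\Pi\gamma)\ge\sum_{c,t}\frac{p_cw_t}{S_c}(\dim L_{c,t}-\mu_t)\ge1-\frac1\Gamma\sum_tw_t\mu_t\ge\frac12.
\end{equation}

\emph{Step 2: enforcing the constraints.}
The matrix $H_s$ of $q_s\circ G$ has trace at most $1/R$. Let $k_s=\lceil\ln(s+2)\rceil$. Take the $k_s$ leading eigenvectors $v$ of $H_s$ with nonzero eigenvalues, or all of them if there are fewer. For each one, consider the functional $f\mapsto q_s(Gv,f)$ given by the bilinear form of $q_s$. Its composition with $G$ is a nonzero multiple of $\langle v,\cdot\rangle$, and it can be charged to level $\max\{s-1,0\}$. These functionals have total price at most
$$
D=\sum_{s=0}^Tk_s\,\kappa_{\max\{s-1,0\}}\le5\sum_{t=0}^T\kappa_t\ln(t+2).
$$
Let $\Pi_0$ be the projector associated with them. The matrix $\Pi_0H_s\Pi_0$ has trace at most $1/R$ and norm at most $1/(k_sR)$. Since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, we obtain $\bE\exp\big(k_sR\,q_s(G\Pi_0\gamma)/4\big)\le e^{k_s/2}$. Therefore
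$$
\sum_{s=0}^T\bP\big(q_s(G\Pi_0\gamma)>36/R\big)\le\sum_{s=0}^Te^{-17k_s/2}\le\sum_{s\ge0}(s+2)^{-17/2}<0.01.
$$
The random input $f=(\sqrt R/6)\,G\Pi_0\gamma$ thus belongs to $\cK$ with probability at least $0.99$.

\emph{Step 3: comparison of probabilities.}
Suppose that $100B+D\le\Gamma/2$. Run the method on $f$, but halt it with output zero if its cost is about to exceed $100B$. By Markov's inequality, with probability at least $0.97$, the input lies in $\cK$, no halt occurs, and the error is at most $100\delta$.

Now condition on the seed and the data. Apply \eqref{Residual} to the functionals of Step 2 together with the observations made. The error vector is then a constant plus a centered Gaussian vector $Y$ with $\bE\|Y\|^2\ge R/72$. Since $\bE\|Y\|^4\le3(\bE\|Y\|^2)^2$, the Paley--Zygmund inequality gives $\|Y\|\ge\sqrt R/12$ with probability at least $1/12$. By the symmetry of $Y$, the error is at least $\sqrt R/12>100\delta$ with probability at least $1/24>0.03$. This contradicts the previous paragraph.

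We conclude that $\Gamma<200B+2D$. Letting $\Gamma$ increase to $C(\sqrt R)$ completes the proof.
\end{proof}

\end{document}
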